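# The Critical Look-Ahead of Distributed Adaptive Gradient Optimization for Double-Integrator Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Ren solve distributed convex optimization for double-integrator agents with damping $p$ by evaluating the gradients and an adaptive signum coupling at the look-ahead points $x_i+\theta v_i/p$, with $\theta=2$. This paper determines how small $\theta$ can be on undirected switching graphs that are always connected. For continuously differentiable convex objectives whose sum has a minimizer, the algorithm converges whenever $\theta\ge1$. For every $\theta\in(0,1)$, a periodic network is constructed on which it can diverge, with the adaptation law unchanged. The threshold is then found for each fixed number $n\ge2$ of agents, when the symmetric gains are allowed to exceed the adaptive ones. It is $1$ for general convex objectives in unrestricted dimension, already for two agents with quadratic objectives. It is $n/(n+2)$ for objectives with bounded gradients, in every dimension. Convergence at exactly $\theta=n/(n+2)$ is left open.

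**Keywords:** Distributed optimization, Double integrators, Switching graphs, Passivity

## I. Introduction

Signum couplings let a network minimize a sum of private convex functions exactly, without vanishing step sizes. Article [2] combined such couplings with adaptive gains, and article [3] applied them to single and double integrators with time-varying costs. Lin and Ren [1] gave an adaptation law that uses only current relative positions and allows switching graphs. In their double-integrator algorithm, each agent applies the damping $-pv_i$ and evaluates its gradient and coupling at $x_i+2v_i/p$. The factor $2$ suits their quadratic Lyapunov function. It also multiplies every velocity measurement error, so it is natural to ask how far it can be lowered.

Replace $2$ by $\theta>0$. The transfer function from force to look-ahead point is
$$G(s)=\frac{1+\theta s/p}{s(s+p)},\qquad \operatorname{Re}G(\mathrm i\omega)=\frac{\theta-1}{p^2+\omega^2},$$
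so an agent is passive exactly when $\theta\ge1$. Passivity is the usual sufficient condition for agreement [4], [5]. Circle criteria [6] and common quadratic Lyapunov functions [7] give other sufficient conditions under switching, and switching directed graphs are known to need extra care for double integrators [8]. These results do not say whether passivity is necessary here. The graph is undirected and always connected, and the adaptation keeps strengthening every edge that disagrees, so one might expect any $\theta>0$ to work.

To this end, we prove three pairs of matching bounds. Admissible gains, defined in Section III, are symmetric gains that grow at least while the look-ahead points of an edge disagree. They include the gains of [1].

| Theorem | Gains | Convex objectives | Agents | Always converges | Can diverge |
|---|---|---|---|---|---|
| 1 | law of [1] | general | unrestricted | $\theta\ge1$ | $\theta<1$ |
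| 1, 2 | admissible | general, dimension unrestricted | any fixed $n\ge2$ | $\theta\ge1$ | $\theta<1$ |
| 3 | admissible | bounded gradients | any fixed $n\ge2$ | $\theta>\frac n{n+2}$ | $\theta<\frac n{n+2}$ |

Convergence for $\theta\ge1$ follows from a standard passivity argument. To our knowledge, the three divergence results and the convergence below the passivity limit are new.

Several ideas are borrowed. The network in Theorem 1 imitates a counterflow heat exchanger [9]. Theorem 2 adapts the separation of scales used by Paszkiewicz and Kopecká for products of projections [10]. Theorem 3 uses a known description of repeated pairwise averaging [11], [12] and a Lyapunov function of extremal-norm type [13].

*Notations.* $\|\cdot\|$ is the Euclidean or operator norm, and $|Z|$ is the Lebesgue measure of $Z$. For $y=(y_1,\dots,y_n)$ with $y_i\in\mathbb R^m$, put $\bar y=\frac1n\sum_iy_i$ and $\tilde y=(y_i-\bar y)_i$. The letter $C$ denotes constants independent of time, which may change from line to line.

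## II. Preliminaries

Let $\mathcal G(t)$ be an undirected graph on $\{1,\dots,n\}$ with edge set $\mathcal E(t)$ and neighbor sets $N_i(t)$. Weights $a_{ij}=a_{ji}\ge0$ define the Laplacian $(Ly)_i=\sum_ja_{ij}(y_i-y_j)$. Let $M_{ij}$ be the orthogonal projection that replaces $y_i$ and $y_j$ by their mean.

This section only collects tools. The first is due to Thon and Wallace [11]; see also [12, Sec. III]. A proof is included for completeness.

**Lemma 1.** Let $x\in\mathbb R^n$, and let $M$ be a finite product of matrices $M_{ij}$. Then $Mx$ lies in the convex hull of the vectors $M'x$, where $M'$ ranges over the products, possibly empty, in which no pair occurs twice.

**Proof:** Given $b\in\mathbb R^n$, it suffices to find $M'$ with $b^\top M'x\ge b^\top Mx$. Write $y^\downarrow$ for the decreasing rearrangement of $y$ and $\prec$ for majorization. On decreasing vectors, let $S_k$ average entries $k$ and $k+1$. It replaces the $k$th partial sum by the mean of the two adjacent partial sums. Hence $S_k$ keeps vectors decreasing, preserves $\prec$, and satisfies $S_ky\prec y$.

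List the agents in decreasing order of $Mx$. While two consecutive agents have strictly increasing values of $b$, average them and exchange them in the list. This does not decrease the inner product with $b$. It ends with a vector $y$ and a list that sorts both $y$ and $b$.

Now pass from $x$ to $y$ by performing every averaging continuously. Along this polygonal path the vector decreases in the order $\prec$. A sorted list can be maintained, and brought to the final list above, by finitely many exchanges of consecutive agents with equal values. If these occur at places $k_1,\dots,k_l$, induction gives
$$y^\downarrow\prec S_{k_l}\cdots S_{k_1}x^\downarrow .$$
If the same two agents are exchanged twice, delete both steps from the sequence of places. The final list is unchanged, and the displayed relation persists. We may therefore assume that no pair is exchanged twice.

Let $M'$ average the exchanged pairs in order. Then $M'x$ is sorted by the final list and majorizes $y$. Summation by parts gives $b^\top M'x\ge b^\top y\ge b^\top Mx$. ∎

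Suppose that $M'$ transfers the amount $\phi_{ij}$ across the pair $\{i,j\}$. Then $\|x\|^2-\|M'x\|^2=2\sum\phi_{ij}^2$. Also $\|M'x-x\|^2\le n\sum\phi_{ij}^2$, because the incidence matrix of the complete graph has norm $\sqrt n$. By convexity and Lemma 1,
$$\|Mx-x\|^2\le\tfrac n2\big(\|x\|^2-\|Mx\|^2\big).\tag{1}$$
Summing over coordinates extends (1) to $x\in(\mathbb R^m)^n$.

**Lemma 2.** Let $\mathcal A(t)$ be bounded and $T$-periodic, and suppose that its monodromy matrix has an eigenvalue $\rho$ with $|\rho|>1$. For each $C$ there is an initial state from which every solution of $\dot\xi=\mathcal A(t)\xi+b(t)$ with $\|b(t)\|\le C(1+t)$ satisfies $\|\xi(kT)\|\ge|\rho|^k$ for all $k$.

**Proof:** Let $\alpha_k$ be the product of $\xi(kT)$ with a unit left eigenvector for $\rho$. Then $|\alpha_{k+1}-\rho\alpha_k|\le C'(1+k)$, with $C'$ independent of the initial state. Choose $|\alpha_0|\ge1+C'\sum_{k\ge0}(1+k)|\rho|^{-k-1}$. ∎

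## III. Distributed Optimization Problem

The agents have dynamics $\dot x_i=v_i$, $\dot v_i=u_i$ in $\mathbb R^m$, and seek a minimizer of $F=\frac1n\sum_if_i$. Fix $p>0$ and $\theta>0$, and put $\tau=\theta/p$ and $w_i=x_i+\tau v_i$. The algorithm is
$$u_i=-pv_i+c_i-\nabla f_i(w_i),\qquad c_i=\sum_{j\in N_i(t)}q_{ij}\frac{w_j-w_i}{\|w_j-w_i\|},\tag{2}$$
$$\dot q_{ij}=\begin{cases}\operatorname{sgn}\|x_j-x_i\|,&\{i,j\}\in\mathcal E(t),\\0,&\text{otherwise,}\end{cases}\qquad q_{ij}(0)=0.\tag{3}$$
For $\theta=2$ this is the algorithm of [1]. In stacked form, with $\nabla f(w)=(\nabla f_i(w_i))_i$,
$$\tau\dot x=w-x,\qquad \dot w=(1-\theta)v+\tau c-\tau\nabla f(w).\tag{4}$$

**Assumption 1.** Each $f_i$ is convex and continuously differentiable, and $F$ has a minimizer.

**Assumption 2.** $\mathcal G(t)$ is measurable in $t$, and connected for every $t$.

A solution *converges* if $v_i\to0$ and $x_i\to x^*$ for all $i$, for a single minimizer $x^*$ of $F$.

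**Remark 1.** As in [1], solutions are taken in the Filippov sense [14]. When $w_i=w_j$, the unit vector in (2) becomes a vector $s_{ij}=-s_{ji}$ of norm at most one. Filippov regularization ignores the null set $\{x_i=x_j\}$ in (3), so $q_{ij}(t)$ is the time for which the edge has been present. Read literally, (3) counts only the time during which also $x_i\ne x_j$. We cover both readings.

Call gains *admissible* if, along the solution, they are symmetric, measurable, locally bounded, and satisfy
$$q_{ij}(t)\ge\big|\{t'\le t:\ \{i,j\}\in\mathcal E(t'),\ w_i(t')\ne w_j(t')\}\big|.$$
Both readings of (3) are admissible, because $v_i=v_j$ almost everywhere on $\{t:x_i=x_j\}$.

Put $\Psi=\sum_{\{i,j\}\in\mathcal E(t)}q_{ij}\|w_i-w_j\|$, so that $w^\top c=-\Psi$ and $\bar c=0$. For $Q>0$, let $Z_Q$ be the set of times at which some present edge has $w_i\ne w_j$ and $q_{ij}<Q$. Each edge contributes measure at most $Q$ to this set. Together with connectivity, this gives
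$$|Z_Q|\le n^2Q,\qquad \Psi\ge Q\max_{i,j}\|w_i-w_j\|\ge\frac{Q}{\sqrt n}\|\tilde w\|\quad\text{for }t\notin Z_Q.\tag{5}$$

## IV. Main Results

### A. The Adaptive Algorithm

We first reduce convergence to boundedness, for every $\theta>0$. The final step is the Opial-type argument familiar from [15].

**Lemma 3.** Suppose that Assumptions 1 and 2 hold and the gains are admissible. If $\tilde v$, $\nabla f(w)$ and $\nabla F(\bar w)$ are bounded along a solution of (2), then that solution converges.

**Proof:** Let $D=\{t:\tilde w(t)\ne0\}$. On $D$, (4) gives
$$\tfrac{\mathrm d}{\mathrm dt}\|\tilde w\|\le C-\tau\Psi/\|\tilde w\|.$$
By (5), this is at most $-1$ outside $Z_Q$ when $Q$ is large. It is at most $C$ on $Z_Q$, and the derivative vanishes almost everywhere outside $D$. Integration shows that $|D|<\infty$ and that $\|\tilde w\|$ has a limit, which must be zero. Since $\tau\dot{\tilde x}=\tilde w-\tilde x$, also $\tilde x,\tilde v\to0$.

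Put $g=\nabla F(\bar w)$. Then $\dot{\bar v}=-p\bar v-g+\epsilon$, where $\epsilon$ is bounded and vanishes outside $D$. Thus $\bar v$, $\dot{\bar v}$ and $\dot{\bar w}$ are bounded, and
$$\tfrac{\mathrm d}{\mathrm dt}\Big[F(\bar w)+\tfrac{1+\theta}2\|\bar v\|^2\Big]=-p\|\bar v\|^2-\tau\|\dot{\bar v}\|^2+\epsilon^\top\dot{\bar w}.$$
Hence $\bar v,\dot{\bar v},g\in L^2$ and $\bar v\to0$.

The point $\bar z=\bar x+\bar v/p$ satisfies $p\dot{\bar z}=\epsilon-g$. For any minimizer $x^*$, convexity gives
$$\tfrac p2\tfrac{\mathrm d}{\mathrm dt}\|\bar z-x^*\|^2\le-[F(\bar w)-F(x^*)]+\tfrac{|1-\theta|}p\|g\|\|\bar v\|+\|\epsilon\|\|\bar z-x^*\|.$$
By Gronwall's inequality, $\bar z$ is bounded. Therefore $\|\bar z-x^*\|$ has a limit, and $F(\bar w)-F(x^*)$ is integrable. Since $\bar w-\bar z\to0$, some limit point of $\bar z$ is a minimizer. Taking it as $x^*$ gives $\bar z\to x^*$. ∎

**Theorem 1.**

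(i) Let $\theta\ge1$. Under Assumptions 1 and 2, every solution of (2) with admissible gains converges.

(ii) Let $0<\theta<1$. There are an $n$ and a periodic, piecewise constant, connected graph $\mathcal G(t)$ with the following property. For $m=1$ and any objectives satisfying Assumption 1 with $|f_i'|\le1$, the Filippov solutions of (2), (3) from a nonempty open set of initial states satisfy
$$\liminf_{t\to\infty}\ t^{-1}\max_{i,j}|x_i(t)-x_j(t)|>0.$$
Some of these solutions also satisfy (3) literally.

**Proof:** (i) Let $x^*$ be a minimizer, put $\gamma^2=\sum_i\|\nabla f_i(x^*)\|^2$, and take
$$V=\tfrac12\sum_i\|w_i-x^*\|^2+\tfrac{\theta-1}2\sum_i\|x_i-x^*\|^2 .$$
The gradients are monotone and $\sum_i\nabla f_i(x^*)=0$, so
$$\dot V\le-(\theta-1)\tau\|v\|^2-\tau\Psi+\tau\gamma\|\tilde w\|.$$
For $Q>\gamma\sqrt n$, we have $\dot V\le0$ outside $Z_Q$ and $\dot V\le\tau\gamma\sqrt{2V}$ on $Z_Q$. Thus $w$ is bounded. By (4), so are $x$ and $v$, and Lemma 3 applies.

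(ii) We construct a growing traveling wave in which each agent is accelerated by agents moving in the opposite direction. Let $r$ be a large integer. Constants in $O(\cdot)$ depend only on $p$ and $\theta$.

*Step 1: the response of one agent.* With $\eta=(x_i,v_i)$, an agent obeys $\dot\eta=A\eta+B(c_i-f_i'(w_i))$, where
$$A=\begin{bmatrix}0&1\\0&-p\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$
The matrix $e^{At}$ is bounded for $t\ge0$, and $I+e^{\pi A}$ is invertible. Call $g$ antiperiodic if $g(t+\pi)=-g(t)$. For such $g$, the equation $\dot\eta=A\eta+g$ has a unique antiperiodic solution $\mathcal Sg$, and
$$\sup_t\|\mathcal Sg(t)\|=O\Big(\int_0^\pi\|g\|\,\mathrm dt\Big).\tag{6}$$
For $g=-B\sin t$, the look-ahead point of this solution is
$$\varphi(t)=\alpha\cos t+\beta\sin t,\qquad \alpha=\frac{p+\tau}{1+p^2},\qquad \beta=\frac{1-\theta}{1+p^2}>0.$$

*Step 2: the graph.* Take $n=r^4$ agents $(a,i)$, with class $a\in\mathbb Z_r$ and index $i\in\mathbb Z_{r^3}$. Slot $k$ is the time interval $[k\pi/r,(k+1)\pi/r)$. Put $\chi_a^k=\pi(k+2a)/r$ and $\varphi_a^k=\varphi(\chi_a^k)$.

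In slot $k$, call classes $a,b$ *separated* if $|\varphi_a^k-\varphi_b^k|\ge r^{-1/2}$. Call them *partners* if $a+b+k\equiv0\pmod r$. Partners have opposite phases modulo $2\pi$, so
$$\varphi_b^k-\varphi_a^k=-2\beta\sin\chi_a^k.\tag{7}$$
Define the symmetric numbers
$$d_{ab}^k=\begin{cases}\lfloor r^3|\sin\chi_a^k|\rfloor,&a,b\text{ are separated partners},\\2,&a,b\text{ are separated and not partners},\\0,&\text{otherwise.}\end{cases}$$
By (7), the first value is at least $2$ for large $r$. In slot $k$, join $(a,i)$ and $(b,j)$ when the residue of $i+j$ in $\{0,\dots,r^3-1\}$ is less than $d_{ab}^k$. This graph has period $\pi$.

The edges with residues $0$ and $1$ form a cycle through all agents of any two separated classes. For large $r$, the largest and smallest $\varphi_a^k$ differ by more than $2r^{-1/2}$. The two corresponding classes are therefore separated, and every other class is separated from one of them. So the graph is always connected.

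*Step 3: the wave.* In the Filippov sense, the gain of an edge $e$ is $\nu_et$ plus a bounded $\pi$-periodic function. Here $\nu_e\le1$ is the fraction of time for which $e$ is present. Two classes are partners in exactly one slot per period. Hence $\nu_e=1/r$ for every edge of residue at least $2$ that ever appears. Each agent has fewer than $2r$ possible edges of residue $0$ or $1$.

Consider an agent of class $a$. Define a nominal force $c^0$ by replacing the unit vector toward each neighbor of class $b$ in (2) by $\operatorname{sgn}(\varphi_b^k-\varphi_a^k)$. Then $c^0=tU(t)+R(t)$, with $U$ and $R$ bounded and antiperiodic.

If $a$ is separated from its partner, (7) gives $U=-r^2\sin\chi_a^k+O(r)$. Otherwise $U=O(r)$ and $|\sin\chi_a^k|=O(r^{-1/2})$. Slots of the second kind have total length $O(r^{-1/2})$ per period. Consequently,
$$\int_0^\pi\big|U(t)+r^2\sin(t+2\pi a/r)\big|\,\mathrm dt=O(r).\tag{8}$$
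The function
$$\eta^0=t\,\mathcal S(BU)+\mathcal S\big(BR-\mathcal S(BU)\big)$$
solves $\dot\eta=A\eta+Bc^0$. Choose $t_0\ge1$ larger than the supremum of the norm of the second term, for all agents.

Call a state at time $t_0$ *good* if every agent is at distance less than one from its $\eta^0(t_0)$. Starting from a good state, apply the forces $c^0-f_i'(w_i)$. Since $|f_i'|\le1$, each agent stays within $O(t)$ of its $\eta^0$. By (6) and (8), in slot $k$ and for $t\ge t_0$,
$$w_{(a,i)}(t)=t\big[r^2\varphi_a^k+O(r)\big].$$
On every present edge, $r^2|\varphi_a^k-\varphi_b^k|\ge r^{3/2}$, which dominates the error for large $r$. The actual signs therefore equal the nominal ones, and the trajectory solves (2).

The same estimate holds for $x_{(a,i)}$, with $\varphi$ replaced by a sinusoid of amplitude $(1+p^2)^{-1/2}$. This gives the asserted growth.

*Step 4: starting from zero gains.* With the gains of Step 3, the right side of (4) is a fixed linear map of $(x,w)$ minus $(0,\tau\partial\Phi_t(w))$, where
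$$\Phi_t(w)=\sum_if_i(w_i)+\sum_{\{i,j\}\in\mathcal E(t)}q_{ij}(t)|w_i-w_j|$$
is convex. By monotonicity of $\partial\Phi_t$, solutions are unique forward in time, and the flow map $\Gamma_t$ from time $t\le t_0$ to time $t_0$ is Lipschitz.

On each slot, the inclusion is upper semicontinuous with compact convex values and linear growth. It can thus also be solved backward [14], so $\Gamma_0$ is onto. The preimage of the good states is the required nonempty open set.

Finally, $\Gamma_t$ maps each hyperplane $\{x_i=x_j\}$ to a null set. By Fubini's theorem, almost every good state lies in these images only for a null set of $t\le t_0$. A solution through such a state has $x_i\ne x_j$ for almost all $t\le t_0$. After $t_0$, present edges have $w_i\ne w_j$, and hence $x_i\ne x_j$ almost everywhere. This solution satisfies (3) literally. ∎

**Remark 2.** With $f_i(y)=\sqrt{1+y^2}$, the example meets the standing assumptions of [1], including the dwell time. The agents even have identical objectives. Part (i) needs neither a dwell time nor bounded sets of local minimizers.

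### B. A Fixed Number of Agents with General Objectives

The preceding example needs many agents. If the gains may be increased, two suffice. On the fixed complete graph, consider the admissible gains
$$q_{ij}=t+a_{ij}(t)\|w_i-w_j\|,\tag{9}$$
where $a_{ij}=a_{ji}\ge0$ are periodic and piecewise constant. This simply adds a bounded linear coupling to the algorithm of [1].

The term $t$ in (9) produces forces of size at most $nt$. By Lemma 2, these can be disregarded once the remaining linear system is unstable. To describe that system, write $\xi=(x,w)$ and
$$P_0\xi=(z,z),\qquad z=x+(w-x)/\theta .$$
Here $z$ is the position at which the agents would come to rest under damping alone. Under a force $-Kw$, with $K$ symmetric and positive semidefinite, (4) becomes
$$\dot\xi=p(P_0-I)\xi-(0,\tau Kw).\tag{10}$$
We use two facts.

- **(a)** For $K=0$, the transition matrix over time $T$ is $e^{-pT}I+(1-e^{-pT})P_0$, because $P_0^2=P_0$.
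- **(b)** For constant $K$, the transition matrix over time $t$ differs from $\operatorname{diag}(I,e^{-\tau tK})$ by at most $e^{Ct}-1$, with $C$ independent of $K$. This follows by variation of constants, since the latter matrices are contractions.

**Theorem 2.** Let $0<\theta<1$ and $n\ge2$. There are a dimension $m$, strongly convex quadratic objectives, and gains (9) for which (2) has an exponentially growing solution.

**Proof:** Choose $r\ge3$ so that $\lambda=\cos^r(\pi/r)$ exceeds $2\theta-1$. Let $m=r+2$, and write points as $(y,\sigma)\in\mathbb R^2\times\mathbb R^r$. Put $b_l=(\cos\frac{\pi l}r,\sin\frac{\pi l}r)$, and let $b_l^\perp$ be a unit normal to $b_l$.

For small $\delta>0$, let $H$ be the symmetric matrix of the quadratic form
$$\sum_{l=1}^r\delta^{-4l}\big(\sigma_l-\delta^l\langle b_l^\perp,y\rangle\big)^2 .$$
Let $f_1$ be the quadratic form with Hessian $H+\mu I$, and put $f_2(y,\sigma)=f_1(y,-\sigma)$. For $i\ge3$, take $f_i=\frac12\|\cdot\|^2$. Set $a_{12}=k(t)/2$ and all other weights to zero.

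In the linear system, the states in which agent 2 mirrors agent 1 and the others are at zero form an invariant subspace. On it, agent 1 obeys (10) with $K=H+k(t)J+\mu I$, where $J$ projects onto the $\sigma$ coordinates. We first take $\mu=0$.

One period consists of $r$ short phases and one long phase. In short phase $j$, take $k=\delta^{-4j}$ for the time $t_j=\delta^{2j-1}$. In the long phase, take $k=0$ for the time $T$.

Let $Y_j=t_j(H+\delta^{-4j}J)$, and let $\Pi_j$ be the orthogonal projection onto the line through $(b_j,0)$. We claim that $e^{-\tau Y_j}\to\Pi_j$ as $\delta\to0$.

First consider the vector $\zeta$ with $y=b_j$, with $\sigma_l=0$ for $l\le j$, and with $\sigma_l=\delta^l\langle b_l^\perp,b_j\rangle$ for $l>j$. It satisfies $\|\zeta\|\ge1$ and
$$\zeta^\top Y_j\zeta\le\sum_{l<j}\delta^{2j-1-2l}+\sum_{l>j}\delta^{2l-2j-1}\le r\delta .$$
On the other hand, every $\zeta=(y,\sigma)$ satisfies
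$$\zeta^\top Y_j\zeta\ge\delta^{-2j-1}\Big[\big(\sigma_j-\delta^j\langle b_j^\perp,y\rangle\big)^2+\|\sigma\|^2\Big]\ge\frac{\|\zeta-\Pi_j\zeta\|^2}{3\delta}.$$
So the least eigenvalue of $Y_j$ is at most $r\delta$, and its unit eigenvector lies within $\sqrt{3r}\,\delta$ of the line. By the Courant–Fischer theorem, all other eigenvalues are at least $1/(3\delta)$. This proves the claim.

By (b), the transition matrix of the short phases tends to $\operatorname{diag}(I,\Pi_r\cdots\Pi_1)$. Since $b_r=-b_0$, the product $\Pi_r\cdots\Pi_1$ multiplies $(b_0,0)$ by $-\lambda$.

For fixed $T$, the transition matrix of the long phase is bounded uniformly in $\delta$, again by (b). It acts as in (a) when $x,w\in\ker H$. Moreover, $\ker H$ contains vectors tending to $(b_0,0)$.

Hence every limit point of the monodromy matrices, as $\delta\to0$, preserves the plane on which $x$ and $w$ are multiples of $(b_0,0)$. On that plane it equals
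$$\big[e^{-pT}I+(1-e^{-pT})P_0\big]\operatorname{diag}(1,-\lambda).$$
As $T\to\infty$, this tends to a matrix with eigenvector $(1,1)$ and eigenvalue $1-(1+\lambda)/\theta<-1$.

Choose $T$ large, then $\delta$ small, and then $\mu>0$ small. By continuity, the monodromy matrix has spectral radius greater than one. Lemma 2 completes the proof. ∎

### C. A Fixed Number of Agents with Bounded Gradients

Theorem 2 relies on stiff objectives. When the gradients are bounded, a finite network converges strictly below the passivity limit.

**Theorem 3.** Let $n\ge2$ and $m\ge1$. Suppose that Assumption 1 holds and every $\nabla f_i$ is bounded.

(i) If $\theta>n/(n+2)$, then under Assumption 2 every solution of (2) with admissible gains converges.

(ii) If $0<\theta<n/(n+2)$, there are gains (9) for which (2) has an exponentially growing solution.

**Proof:** (i) By Theorem 1, we may assume $\theta<1$. Put $\kappa=(1-\theta)/\theta$, so that $0<\kappa<2/n$.

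*Step 1: a Lyapunov function.* For each pair $e=\{i,j\}$, put $P_e\xi=(x,M_{ij}w)$. Attach to $P_e$ and $P_0$ the rewards
$$\ell_e(\xi)=\tfrac12\|w_i-w_j\|^2=\|w\|^2-\|M_{ij}w\|^2,\qquad \ell_0(\xi)=\|w-x\|^2 .$$
Define
$$V(\xi)=\sup\Big\{\|\xi_k\|^2+\sum_{l<k}\ell_{a_l}(\xi_l)\Big\},$$
where the supremum is over all finite sequences $\xi_0=\xi$, $\xi_{l+1}=P_{a_l}\xi_l$, and each $a_l$ is a pair or $0$. We show that
$$\|\xi\|^2\le V(\xi)\le C\|\xi\|^2 .$$
The lower bound comes from the empty sequence.

For the upper bound, define a *round* to start at a state $(x,x)$, apply maps $P_e$ until it reaches some $(x,w)$, and then apply $P_0$ to reach $(z,z)$. Its edge rewards sum to $\Lambda=\|x\|^2-\|w\|^2$. By (1), its last reward satisfies $\ell_0\le\frac n2\Lambda$. Expanding $w=\theta z+(1-\theta)x$ gives
$$\theta\big(\|x\|^2-\|z\|^2\big)=\Lambda-\kappa\ell_0\ge\big(1-\tfrac{\kappa n}2\big)\Lambda.\tag{11}$$
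The total reward of the round is therefore at most $C(\|x\|^2-\|z\|^2)$.

Up to and including its first $P_0$, an arbitrary sequence earns at most $C\|\xi\|^2$ and stays within norm $C\|\xi\|$. It then consists of rounds, whose bounds telescope, and a final string of maps $P_e$. If that string starts at $(z,z)$, its rewards and the terminal term sum to $2\|z\|^2$. This proves the upper bound.

As a finite supremum of seminorms, $\sqrt V$ is a norm. In particular, $V$ is convex and locally Lipschitz. By definition, $V(P_a\xi)\le V(\xi)-\ell_a(\xi)$. Convexity then gives, for any $\lambda_a\ge0$ and all small $h>0$,
$$V\Big(\xi+h\sum_a\lambda_a(P_a-I)\xi\Big)\le V(\xi)-h\sum_a\lambda_a\ell_a(\xi).\tag{12}$$

*Step 2: its derivative.* Let $\tilde\xi=(\tilde x,\tilde w)$. At almost every time, (4) holds, $V(\tilde\xi)$ is differentiable, and $w_i=w_j$ implies $\dot w_i=\dot w_j$. Fix such a time, and group together the agents with equal $w_i$.

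Let $\Pi$ average the second component of a state over each group. Cyclic pairwise averaging within the groups converges to $\Pi$, so $\Pi$ does not increase $V$. It fixes both $\tilde\xi$ and $\dot{\tilde\xi}$, and it annihilates the forces on edges inside a group.

Put $\lambda_0=p$, and put $\lambda_e=2\tau q_{ij}/\|w_i-w_j\|$ for present edges between different groups. Set all other $\lambda_e$ to zero. With $g=\nabla f(w)$, we obtain
$$\tilde\xi+h\dot{\tilde\xi}=\Pi\Big(\tilde\xi+h\sum_a\lambda_a(P_a-I)\tilde\xi-h(0,\tau\tilde g)\Big).$$
Since $g$ is bounded, (12) yields
$$\tfrac{\mathrm d}{\mathrm dt}V(\tilde\xi)\le-p\|\tilde w-\tilde x\|^2-\tau\Psi+C\sqrt{V(\tilde\xi)}.\tag{13}$$

*Step 3: boundedness.* We have $\sqrt{V(\tilde\xi)}\le C(\|\tilde w\|+\|\tilde w-\tilde x\|)$. For $Q$ large and $t\notin Z_Q$, (5) bounds the right side of (13) by
$$-\|\tilde w\|-p\|\tilde w-\tilde x\|^2+C\|\tilde w-\tilde x\|.$$
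This is negative whenever $V(\tilde\xi)$ exceeds a fixed constant. On $Z_Q$, which has finite measure, $\sqrt{V(\tilde\xi)}$ grows at a bounded rate. Thus $\tilde\xi$ and $\tilde v$ are bounded, and Lemma 3 applies.

(ii) The gradients can be included in the forcing term of Lemma 2. It therefore suffices to destabilize (10) with $K=L(t)$ and $m=1$.

Use the following period. Give the edges $\{1,2\},\dots,\{1,n\}$ in turn the weight $\delta^{-2}$, each for the time $\delta$, with all other weights zero. Keep all weights zero for the time $T$. Then repeat the edges in reverse order, and again keep all weights zero for the time $T$.

Put $M=M_{1n}\cdots M_{12}$ and $W=I+(M-I)/\theta$. By (a) and (b), as $\delta\to0$ and $T\to\infty$ the monodromy matrix tends to
$$P_0\operatorname{diag}(I,M^\top)\,P_0\operatorname{diag}(I,M).$$
This maps $(x,x)$ to $(W^\top Wx,W^\top Wx)$, so it has the eigenvalue $\|W\|^2$.

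Take $y=(0,2,3,\dots,n)$. When agent 1 meets agent $j$, their values are $j-2$ and $j$, so one unit is transferred. Hence $My-y=(n-1,-1,\dots,-1)$, and
$$\|Wy\|^2-\|y\|^2=\frac{n-1}{\theta^2}\big[n-(n+2)\theta\big]>0.\tag{14}$$
Thus $\|W\|>1$, and the system is unstable for suitable $\delta$ and $T$. ∎

The proof also settles the underlying linear consensus problem, including its boundary case.

**Corollary 1.** Let $n\ge2$ and $p,\tau>0$. All solutions of
$$\ddot x=-p\dot x-L(t)(x+\tau\dot x)$$
are bounded, for every choice of locally integrable symmetric nonnegative weights, if and only if $p\tau\ge n/(n+2)$.

**Proof:** Necessity was shown in Theorem 3(ii). For $\theta\ge n/(n+2)$, the equality in (11) and inequality (1) show that no round increases $\|x\|$. So $V$, defined with all rewards set to zero, is again the square of a norm. By (12), with $\lambda_0=p$ and $\lambda_e=2\tau a_{ij}(t)$, it is nonincreasing along solutions. ∎

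**Remark 3.** Theorem 3(i) applies in particular to the unchanged law (3). Any example as in Theorem 1(ii) must therefore have at least $2\theta/(1-\theta)$ agents. The number of agents necessarily tends to infinity as $\theta\uparrow1$.

## V. Examples

The following values come directly from the formulas above.

Consider eight agents, the network size used in [1], with bounded gradients. Theorem 3 gives convergence for every $\theta>0.8$. At $\theta=0.7$, the vector $y=(0,2,\dots,8)$ has $\|y\|^2=203$, and (14) gives $\|Wy\|^2\approx217.3$. The limiting schedule then has a multiplier of at least $1.07$ per period.

At $\theta=0.9$, every network of at most 17 agents with bounded gradients converges. In contrast, $\cos^{23}(\pi/23)\approx0.806>0.8$. By the proof of Theorem 2, two agents with quadratic objectives on $\mathbb R^{25}$ can diverge at this value under gains (9).

## VI. Conclusions

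This paper determined how far the look-ahead in the double-integrator algorithm of Lin and Ren can be shortened. Over all connected undirected switching networks, the factor $2$ can be lowered to $1$ and no further. For a fixed number of agents and arbitrary admissible gains, the critical factor was shown to be $1$ for general convex objectives in unrestricted dimension, and $n/(n+2)$ for bounded gradients. Two questions remain open: convergence at $\theta=n/(n+2)$ in Theorem 3, and the exact threshold for a fixed $n$ when the gains follow (3) alone.

## References

[1] P. Lin and W. Ren, "Distributed adaptive gradient optimization algorithm," arXiv:1703.08896, 2017.

[2] P. Lin, W. Ren, and J. A. Farrell, "Distributed continuous-time optimization: Nonuniform gradient gains, finite-time convergence, and convex constraint set," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] S. Rahili and W. Ren, "Distributed convex optimization for continuous-time dynamics with time-varying cost function," arXiv:1507.04878, 2015.

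[4] N. Chopra and M. W. Spong, "Passivity-based control of multi-agent systems," in *Advances in Robot Control*, Springer, 2006.

[5] L. Scardovi and R. Sepulchre, "Synchronization in networks of identical linear systems," *Automatica*, vol. 45, 2009.

[6] A. V. Proskurnikov, "Consensus in switching networks with sectorial nonlinear couplings: Absolute stability approach," *Automatica*, vol. 49, 2013.

[7] M. E. Valcher and I. Zorzan, "On the consensus of homogeneous multi-agent systems with arbitrarily switching topology," *Automatica*, vol. 84, 2017.

[8] W. Ren, "Second-order consensus algorithm with extensions to switching topologies and reference models," in *Proc. American Control Conference*, 2007.

[9] E. G. Mishchenko and P. F. Pshenichka, "Reversible temperature exchange upon thermal contact," *Amer. J. Phys.*, vol. 85, 2017.

[10] E. Kopecká and A. Paszkiewicz, "Strange products of projections," arXiv:1508.05029, 2015, Lemma 2.1.

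[11] D. Thon and S. W. Wallace, "Dalton transfers, inequality and altruism," *Soc. Choice Welfare*, vol. 22, 2004.

[12] M. J. Hay, J. Schiff, and N. J. Fisch, "On extreme points of the diffusion polytope," arXiv:1604.08573, 2016.

[13] A. P. Molchanov and Ye. S. Pyatnitskiy, "Criteria of asymptotic stability of differential and difference inclusions encountered in control theory," *Systems Control Lett.*, vol. 13, 1989.

[14] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.

[15] F. Alvarez, "On the minimizing property of a second order dissipative system in Hilbert spaces," *SIAM J. Control Optim.*, vol. 38, 2000.
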